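# A mean difference barrier for large dimensional convex margin based classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Classes in high dimensional data often contain sub-clusters or non-Gaussian factors, and one may hope that a well chosen loss will exploit them. We study two classes that consist of a finite dimensional latent signal, with any law of finite variance, plus isotropic Gaussian noise. The sample size and the dimension grow proportionally. Our results hold simultaneously for all convex losses with an unpenalized intercept, even if the loss is chosen after seeing the data.

With a ridge penalty, the cosine between the fitted direction and the signal subspace obeys a sharp asymptotic bound in which the latent law enters only through the class means and proportions. The bound extends to every permutation invariant convex penalty when the subspace is generically oriented. For a one dimensional signal with centered loadings, the largest cosine over all these losses and penalties is attained by shrinking the mean difference coordinatewise. In some models every such classifier is nearly at chance while the first principal component is nearly error free. In any latent dimension, apart from one explicit exceptional case, a message passing rule achieves every nonzero limiting overlap of a convex classifier with less noise, using a strictly smaller fraction of the sample.

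*Keywords:* SVM, DWD, mean difference, sub-clusters, spiked population model, approximate message passing

## 1 Introduction

The support vector machine (SVM), distance weighted discrimination (DWD; Marron et al., 2007) and penalized logistic regression all minimize a convex loss plus a convex penalty. Which member of this family suits a given task, and how good can the best member be?

Huang and Yang (2019) studied the first question by the replica method, in a spiked population model with $n/p\to\alpha$. Two of their observations motivate this paper. When the spike is parallel to the mean direction, their computed curves favor infinite regularization, which reduces every method to a difference of class means. On breast cancer data their formulas disagree with cross validation. They attribute this to sub-clusters within the classes, and leave such structure for future work.

Sub-clusters should help a learner. They raise the variance inside the signal subspace and so make that subspace easier to find. We show that convex classification cannot use this information to increase its alignment with the signal. Throughout, the data are a latent signal of fixed dimension $K$, with an arbitrary law of finite variance, plus isotropic Gaussian noise whose level may depend on the class. The intercept is unpenalized. For penalties other than ridge, the loadings of the signal are assumed to have a centered limiting distribution.

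- **A barrier.** With a ridge penalty, no convex loss aligns with the signal subspace better than the mean difference does. A sharp bound holds in each latent direction. It extends to all permutation invariant convex penalties when the loadings are asymptotically Gaussian (Theorem 2).
- **The best convex classifier for $K=1$.** For every factor law, the largest alignment is attained by a shrunken mean difference. With equal noise levels this rule also has the smallest error (Theorem 3).
- **Convexity wastes data.** For every $K$, outside one explicit exceptional case, message passing improves on each nonzero limiting overlap of a convex classifier while using a smaller fraction of the sample (Theorem 4).
- **The cost can be almost total.** There are models in which all convex classifiers have error near $1/2$ and principal component analysis has error near $0$ (Corollary 2).

**Related work.** For two spherical Gaussian classes of equal size, infinite regularization is optimal (Dobriban and Wager, 2018; Mignacco et al., 2020). For Gaussian classes with a common covariance, Mai and Liao (2019) showed that the tuned square loss is best among smooth convex losses; see also Taheri et al. (2020). Mai and Liao (2025) showed that this optimality and the Gaussian error formulas both fail for non-Gaussian factors, and they raised the problem of loss design for such data. Their factors need not contain Gaussian noise, so their model overlaps with ours but is not contained in it. Loureiro et al. (2021), Yaakoubi et al. (2026) and Zhang et al. (2026) give limits for a prescribed loss and penalty in mixture and non-Gaussian models. They do not bound what the whole family can achieve.

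The closest result in spirit is the barrier of Celentano and Montanari (2022), which concerns linear regression with the square loss and a convex penalty. Their gap arises from the prior on the coefficients, whereas ours persists for Gaussian loadings. Ben-David et al. (2012) give failures of convex losses that persist with unlimited data. The failure studied here is one of sample size.

The proofs use the comparison inequality of Gordon (1985), whose role in convex optimization was developed by Thrampoulidis et al. (2015). Our Lemma 1 is a variant of the Wasserstein radius bound of Montanari and Zhou (2022). Celentano (2021) earlier connected symmetric penalties with monotone transport. The recursion in Section 5 is the usual Bayes state evolution (Lesieur et al., 2017). Celentano et al. (2020) showed that it bounds first order methods. Theorem 4 adds a strict gap and identifies when equality is possible.

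Section 2 defines the classifiers, and Section 3 gives the model and the equations that all of them satisfy. Sections 4 and 5 contain the main results, Section 6 gives two examples, and Section 7 concludes. Proofs are in the Appendix.

## 2 The Margin-Based Classification Method

Let $X$ be the $n\times p$ matrix with rows $x_i$, and let $y_i\in\{\pm1\}$ be the labels. Consider
$$\min_{w,w_0}\;L(Xw+w_0\mathbf 1)+J(w).\tag{1}$$
Here $L$ is convex and invariant under permutations within each class, and $J$ is convex and permutation invariant. The usual choice is $L(z)=\sum_iV(y_iz_i)$. Class weights and pairwise losses are also allowed, as are the ridge, lasso and elastic net penalties. Both $L$ and $J$ may depend on the data.

The optimality conditions of (1) provide a vector $c$ with
$$-c\in\partial L(Xw+w_0\mathbf 1),\qquad X^Tc\in\partial J(w),\qquad \textstyle\sum_ic_i=0 .$$
Such a multiplier exists when $L$ and $J$ are finite, and also for hard margin SVM and DWD.

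Suppose that a convex function is invariant under exchanging two coordinates. The subgradient inequality at the exchanged point shows that those two coordinates of a subgradient are ordered like those of the argument. With $z=Xw$ and $m=X^Tc$, this gives
$$(c_i-c_k)(z_i-z_k)\le0\ \text{ if }y_i=y_k,\qquad (w_j-w_l)(m_j-m_l)\ge0\ \text{ for all }j,l.\tag{2}$$

**Definition.** A *monotone pair* $(w,c)$ consists of nonzero vectors satisfying (2) and $\sum_ic_i=0$. Let $\mathcal C$ be the set of all $w$ that occur in monotone pairs. We call its elements *convex classifiers*. Let $\mathcal C_2\subset\mathcal C$ be the *ridge* classifiers, those for which also $X^Tc=\lambda w$ with $\lambda\ge0$.

The condition $c\ne0$ is automatic for a nonzero solution of (1) if $J$ has its unique minimum at the origin. Conversely, every monotone pair solves a problem of the form (1), because a finite monotone subset of the plane lies in the graph of a subdifferential.

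The weights $c_i=y_i/n_{y_i}$, where $n_\pm$ are the class sizes, correspond to a linear loss. They show that the mean difference $\bar x_+-\bar x_-$ belongs to $\mathcal C_2$.

## 3 Asymptotic Performance

**Assumption 1.** We have $n/p\to\alpha\in(0,\infty)$ and
$$x_i=Us_i+\sigma_{y_i}g_i .$$
The matrix $U\in\mathbb R^{p\times K}$ is deterministic with orthonormal columns, $K$ is fixed, and $\sigma_\pm>0$. The pairs $(y_i,s_i)$ are i.i.d. copies of $(y,s)$, with $\pi_\pm=P(y=\pm1)>0$ and $E|s|^2<\infty$. The $g_i$ are i.i.d. $N(0,I_p)$ and independent of these pairs.

This includes any finite collection of spherical sub-clusters with a common noise level in each class. It also includes the spiked model of Huang and Yang (2019) with arbitrary factor laws and Gaussian background noise.

**Assumption 2.** Let $u_1,\dots,u_p$ be the rows of $\sqrt p\,U$. Their empirical law converges in the Wasserstein distance $W_2$ to the law of a vector $u$ with $Eu=0$.

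Necessarily $Euu^T=I_K$. A uniformly random $U$ gives $u\sim N(0,I_K)$, and sparse loadings give an atom at zero.

Assumption 2 is not needed for $\mathcal C_2$. That class is rotation equivariant and the noise is rotation invariant, so for ridge classifiers we may always take $u\sim N(0,I_K)$.

Define the *overlap* of a direction by $v(w)=U^Tw/|w|$. Its length is the cosine between $w$ and the signal subspace. Below, $\xi$ and $\zeta$ are standard normal variables independent of $(y,s)$ and $u$. For unit $w$, the rule $\operatorname{sign}(x\cdot w+w_0)$ has test error exactly $R(v(w),w_0)$, where
$$R(v,w_0)=P\{y(s\cdot v+\sigma_y\xi+w_0)\le0\},\qquad R(v)=\inf_{w_0}R(v,w_0).$$
Both functions are Lipschitz in $v$, uniformly in $w_0$. Lower bounds on $R(v)$ therefore cover every choice of intercept.

We say that $(v,b)\in\mathbb R^K\times\mathbb R^K$ *solves the state equations* if there are nonincreasing functions $f_\pm$ and a nondecreasing function $\varphi$ such that
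$$C=f_y(s\cdot v+\sigma_y\xi),\qquad W=\varphi(u\cdot b+\zeta)$$
satisfy
$$v=E[uW],\quad b=\alpha E[Cs],\quad EC=0,\quad EW^2\le1,\quad\alpha E[\sigma_y^2C^2]\le1.\tag{3}$$
Let $\mathcal V$ be the set of all $v$ that occur in solutions.

**Theorem 1.** *Under Assumptions 1 and 2, $\mathcal V$ is compact, and*
$$\sup_{w\in\mathcal C}\operatorname{dist}(v(w),\mathcal V)\to0\quad\text{in probability.}$$

This is the tool for what follows. It requires no smoothness, strong convexity or uniqueness of the solution of (1).

## 4 The mean difference barrier

Put
$$\Delta=E[s\mid y=1]-E[s\mid y=-1],\qquad \nu^2=\frac{\sigma_+^2}{\alpha\pi_+}+\frac{\sigma_-^2}{\alpha\pi_-}.$$
Thus $|\Delta|$ is the length of the signal in $\bar x_+-\bar x_-$, and $\nu$ is the length of the noise. Define
$$\mathcal B=\Big\{te:\ |e|=1,\ \ t^2\le\frac{(\Delta\cdot e)^2}{(\Delta\cdot e)^2+\nu^2}\Big\}.$$

**Theorem 2.** *Let Assumption 1 hold.*

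*(a) We have $\sup_{w\in\mathcal C_2}\operatorname{dist}(v(w),\mathcal B)\to0$ in probability. If Assumption 2 holds with $u\sim N(0,I_K)$, the same is true with $\mathcal C$ in place of $\mathcal C_2$.*

*(b) The overlap of the mean difference tends to $\Delta/(|\Delta|^2+\nu^2)^{1/2}$, which has the largest norm in $\mathcal B$.*

*(c) Fix the class means of $s$, the values $\alpha,\pi_\pm,\sigma_\pm$, a unit vector $e$ with $\Delta\cdot e\ne0$, and $\varepsilon>0$. For some latent law with these means, a ridge classifier has, with probability tending to one, overlap within $\varepsilon$ of*
$$\frac{(\Delta\cdot e)\,e}{((\Delta\cdot e)^2+\nu^2)^{1/2}}.$$

The set $\mathcal B$ does not involve the variation within classes. A convex loss can use that variation to turn away from a nuisance direction, as in (c), and this may lower the error. But along the direction $e$ that it selects, its alignment is at most what the mean difference would have if $e$ were the only latent direction.

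When $K=1$ there is no nuisance direction to turn away from, and the design problem can be solved for all loading laws. Let $\delta=|\Delta|/\nu$, and put
$$\psi(t)=E[u\mid\delta u+\zeta=t],\qquad v_*=\big(E\,\psi(\delta u+\zeta)^2\big)^{1/2}.$$

**Theorem 3.** *Under Assumptions 1 and 2 with $K=1$,*
$$\sup_{w\in\mathcal C}|v(w)|\to v_*\quad\text{in probability.}$$
*If $\Delta\neq0$, the value $v_*$ is approached by applying truncations of $\psi$ to the coordinates of a multiple of $\bar x_+-\bar x_-$. If $\sigma_+=\sigma_-$, then*
$$\inf_{w\in\mathcal C}R(v(w))\to\min\{R(v_*),R(-v_*)\}\quad\text{in probability.}$$

The optimal rule is a version of shrunken centroids (Tibshirani et al., 2002). For Gaussian loadings, $\psi$ is linear and the rule is the mean difference itself. Thus the optimality of the mean difference for an aligned spike, observed by Huang and Yang, holds for every factor law and against every convex loss.

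## 5 Sample efficiency

We now compare convex classifiers with a rule that does use the latent structure. For positive semidefinite $K\times K$ matrices $N$ and $Q$, and independent standard Gaussian vectors $Z,Z'$, put
$$Y_N=Ns+\sigma_yN^{1/2}Z,\qquad M_Q=Qu+Q^{1/2}Z',$$
$$\hat s_N=E[s\mid y,Y_N],\qquad\hat u_Q=E[u\mid M_Q].$$
With $s_0=E[\sigma_y^{-2}s]/E[\sigma_y^{-2}]$, define
$$F(N)=\alpha E\big[\sigma_y^{-2}(\hat s_N-s_0)(\hat s_N-s_0)^T\big],\qquad H(Q)=E[\hat u_Q\hat u_Q^T].$$
Starting from $N_0=0$, iterate
$$Q_{t+1}=F(N_t),\qquad N_{t+1}=H(Q_{t+1}).\tag{4}$$
The iterates increase to limits $Q_*$ and $N_*$. Associate with $N$ the ellipsoid
$$\mathcal E(N)=\{N\ell:\ell^TN\ell\le1\}=\{v:(\ell\cdot v)^2\le\ell^TN\ell\ \text{ for all }\ell\}.$$

Call a solution of (3) *exceptional* if both of the following hold:

1. $C$ is constant within each class, as it is for a shrunken mean difference.
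2. The within-class covariance $E\operatorname{Cov}(s\mid y)$ is singular.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $\operatorname{Cov}(s)$ nonsingular. Let $(v,b)$ solve the state equations.*

*(a) We have $v\in\mathcal E(N_*)$.*

*(b) If the solution is not exceptional, there are $\tau>1$ and $\alpha'<\alpha$ with the following property. For every $\varepsilon>0$, some algorithm uses only the first $\lfloor\alpha'p\rfloor$ observations, performs $O(p^2)$ arithmetic operations, and returns $\hat w$ with $|v(\hat w)-\tau v|\le\varepsilon$ with probability tending to one. The algorithm may depend on $\sigma_\pm$ and on the laws of $(y,s)$ and $u$, but not on $U$.*

Nonsingularity of $\operatorname{Cov}(s)$ can always be arranged by translating the data and lowering $K$. The exception is natural: if $K=1$ and $s$ is constant in each class, then $N_*=v_*^2$ and the rule of Theorem 3 lies on the boundary of $\mathcal E(N_*)$.

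The gap comes from a conflict of signs. A convex loss gives an observation a weight that decreases with its score. An efficient rule weights it by a posterior mean of its latent position, which increases with the score.

Knowledge of the laws is not needed to obtain a smaller error.

**Corollary 1.** *There is a polynomial time algorithm, whose only input is the training sample, with the following property. Let Assumptions 1 and 2 hold with $\sigma_+=\sigma_-$ and $E\operatorname{Cov}(s\mid y)$ nonsingular. Suppose that $\min_{\mathcal V}R<\min\pi_\pm$. Then for some $\varepsilon>0$, with probability tending to one, its test error is at most*
$$\inf_{w\in\mathcal C}R(v(w))-\varepsilon .$$

The condition $\min_{\mathcal V}R<\min\pi_\pm$ holds whenever some convex classifier asymptotically beats the constant rules. For example, it holds if $\pi_+=\pi_-$ and $\Delta\ne0$.

## 6 Examples

Both examples have $K=1$, $\pi_\pm=1/2$ and $\sigma_\pm=1$, so that $\nu^2=4/\alpha$.

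First let $s\mid y\sim N(2y,4)$ and $u\sim N(0,1)$, with $\alpha=1$. The mean and the spike strength are those of the aligned spike in Figure 2 of Huang and Yang (2019). Theorem 3 gives $v_*^2=4/5$. At sample ratio $\alpha'$, the fixed point of (4) is the unique solution of
$$Q=\alpha'\Big(4+\frac{16N}{1+4N}\Big),\qquad N=\frac Q{1+Q}.$$
It has $N=4/5$ when $\alpha'=21/37$. So the best convex classifier is matched asymptotically with about 57% of the data.

With sub-clusters the difference can be as large as possible.

**Corollary 2.** *Let Assumption 2 hold with $K=1$, and fix $\varepsilon\in(0,1/2)$. There are a ratio $\alpha$ and a latent law with three sub-clusters per class for which the following holds with probability tending to one. Every convex classifier, with any intercept, has error at least $1/2-\varepsilon$. The leading eigenvector of $X^TX$, with its sign chosen from the labels, has error at most $\varepsilon$.*

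The two classes in this example are translates of each other, so they have the same covariance. The example belongs to the spiked model of Huang and Yang.

## 7 Conclusion

In the model studied here, one inequality limits all convex losses at once. For a one dimensional signal it identifies the best convex classifier. For any signal dimension, the decreasing weights behind that inequality force a strict loss of efficiency outside the exceptional case.

Several limits of these results should be stated. The background noise is Gaussian, whereas Huang and Yang allow general independent entries. The latent dimension is fixed. For $K\ge2$, the set $\mathcal V$ is only an outer bound, and we do not identify the loss with the smallest error. We do not treat kernels or nonconvex losses, and we do not claim that message passing is optimal among all efficient algorithms.

## Appendix

### A. Proof of Theorem 1

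Write $X=SU^T+DG$, where $S$ has rows $s_i$, $D=\operatorname{diag}(\sigma_{y_i})$, and $G$ is standard Gaussian. Rescale a monotone pair so that $w$ and $a=Dc$ are unit vectors. Put $W_j=\sqrt p\,w_j$, $C_i=\sqrt p\,c_i$, and
$$v=\frac1p\sum_ju_jW_j,\qquad b=\frac1p\sum_iC_is_i .$$
Then
$$z=Sv+DGw,\qquad m_j=u_j\cdot b+(G^Ta)_j .$$
We have $|v|\le1$. With probability tending to one, $|b|$ is bounded by a constant for all pairs. Constants in $O(\cdot)$ below do not depend on the pair, on $p$, or on the number $\eta$ introduced next.

**Cells.** Fix $\eta\in(0,1)$. Choose functions $\bar s$ of $s$ and $\bar u$ of $u$, each with finitely many values, such that $E|s-\bar s|^2<\eta^2$ and $E|u-\bar u|^2<\eta^2$. Take $\bar u$ continuous almost everywhere for the law of $u$. The corresponding empirical averages are at most $\eta^2$ with probability tending to one.

Group the observations into cells by $(y_i,\bar s_i)$, and the features by $\bar u_j$. Let $\Gamma_n\subset\mathbb R^n$ consist of the vectors whose entries on each cell, of size $k$ say, are
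$$\Phi^{-1}\big(1/(k+1)\big),\dots,\Phi^{-1}\big(k/(k+1)\big)$$
in some order. Define $\Gamma_p\subset\mathbb R^p$ in the same way.

The uniform law on these quantiles converges to $N(0,1)$ in $W_2$, and so does the empirical law of a Gaussian sample. Since the number of cells is bounded, we obtain three facts.

1. Each set $\Gamma$ equals $-\Gamma$, and its elements have norm $O(\sqrt p)$.
2. A standard Gaussian vector is within $o_P(\sqrt p)$ of the corresponding $\Gamma$.
3. Uniformly over $(\xi_i)\in\Gamma_n$ and $(\zeta_j)\in\Gamma_p$, the empirical laws of $(y_i,s_i,\xi_i)$ and $(u_j,\zeta_j)$ are within $2\eta+o_P(1)$ in $W_2$ of the laws of $(y,s,\xi)$ and $(u,\zeta)$.

Define the bounded nonnegative quantities
$$\beta(w)=p^{-1/2}\max_{\zeta\in\Gamma_p}\zeta\cdot w,\qquad\rho(a)=p^{-1/2}\max_{\xi\in\Gamma_n}\xi\cdot a .$$

**Lemma 1.** *With probability tending to one, for all unit vectors $w$ and $a$,*
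$$\operatorname{dist}(Gw,\Gamma_n)\le(\beta(w)+\eta)\sqrt p,\qquad\operatorname{dist}(G^Ta,\Gamma_p)\le(\rho(a)+\eta)\sqrt p .$$

*Proof.* Condition on the pairs $(y_i,s_i)$. Let $g\in\mathbb R^n$, $h\in\mathbb R^p$ and $\gamma\in\mathbb R$ be independent and standard Gaussian. Gordon's (1985) inequality gives, for every set $I\subset S^{p-1}\times\mathbb R^n$ and every real $t$,
$$P\Big\{\inf_{(w,e)\in I}|Gw-e|+\gamma\ge t\Big\}\ge P\Big\{\inf_{(w,e)\in I}\big(|g-e|+h\cdot w\big)\ge t\Big\}.$$
This is the comparison of the processes $x\cdot Gw+\gamma$ and $x\cdot g+h\cdot w$ over unit $x$, with thresholds $t+x\cdot e$.

Take $I=\{(w,e):\operatorname{dist}(e,\Gamma_n)\ge(\beta(w)+\eta)\sqrt p\}$. On $I$,
$$|g-e|+h\cdot w\ge\eta\sqrt p-\operatorname{dist}(g,\Gamma_n)-\operatorname{dist}(-h,\Gamma_p).$$
By fact 2, this exceeds $t=\eta\sqrt p/2$ with probability tending to one. Hence $\inf_I|Gw-e|>0$ with probability tending to one, and then no pair $(w,Gw)$ lies in $I$. The second bound follows by transposing. ∎

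**Ordering.** Fix a monotone pair, and write $\beta=\beta(w)$ and $\rho=\rho(a)$. Choose $\xi\in\Gamma_n$ increasing along $z_i-c_i$ within each cell. By (2), $\xi$ is then ordered like $z$ and oppositely to $a$ within cells.

The rearrangement inequality has two consequences. First, $a\cdot\xi=-\rho\sqrt p$. Second, $\xi$ is a nearest point of $\Gamma_n$ to $\bar e=D^{-1}(z-\bar Sv)$, where $\bar S$ has rows $\bar s_i$. This holds because $\bar e$ is an increasing affine function of $z$ on each cell. Since $|Gw-\bar e|=O(\eta\sqrt p)$, Lemma 1 gives
$$Gw=\xi+d,\qquad|d|\le(\beta+O(\eta))\sqrt p .$$

Similarly, choose $\zeta\in\Gamma_p$ increasing along $m_j+w_j$ within each cell. Then $w\cdot\zeta=\beta\sqrt p$, and $\zeta$ is a nearest point of $\Gamma_p$ to $(m_j-\bar u_j\cdot b)_j$. Therefore
$$G^Ta=\zeta+d',\qquad|d'|\le(\rho+O(\eta))\sqrt p .$$

**Both bounds are tight.** The identity $a\cdot Gw=w\cdot G^Ta$ now reads
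$$a\cdot d-w\cdot d'=(\beta+\rho)\sqrt p .$$
By Cauchy–Schwarz, $a\cdot d\le(\beta+O(\eta))\sqrt p$ and $-w\cdot d'\le(\rho+O(\eta))\sqrt p$. The identity forces both to be equalities up to $O(\eta\sqrt p)$. Expanding squares gives
$$|d-\beta\sqrt p\,a|^2+|d'+\rho\sqrt p\,w|^2=O(\eta p).$$
Thus, simultaneously for all monotone pairs,
$$\frac1p\sum_i\big(z_i-s_i\cdot v-\sigma_{y_i}\xi_i-\beta\sigma_{y_i}^2C_i\big)^2+\frac1p\sum_j\big(m_j-u_j\cdot b-\zeta_j+\rho W_j\big)^2=O(\eta).\tag{A1}$$

**Passing to the limit.** Let $\eta\to0$ slowly. We obtain events of probability tending to one on which the errors in (A1) and in fact 3 tend to zero uniformly. Take any sequence of outcomes in these events, and any monotone pairs. It suffices to show that every limit point of $v$ belongs to $\mathcal V$.

Pass to a subsequence along which $v,b,\beta,\rho$ converge, and the empirical laws of $(y_i,s_i,\xi_i,C_i,z_i)$ and $(u_j,\zeta_j,W_j,m_j)$ converge weakly. This is possible because their second moments are bounded. Put $r=s\cdot v+\sigma_y\xi$ and $k=u\cdot b+\zeta$. In the limit, (A1) gives
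$$r=z-\beta\sigma_y^2C,\qquad k=m+\rho W .$$

The conditions (2) are closed, so they hold for any two points in the supports of the limiting laws. Since $\beta,\rho\ge0$, it follows that
$$(C-C')(r-r')\le0\ \text{ within a class},\qquad(W-W')(k-k')\ge0 .$$
The variable $r$ given $y$, and the variable $k$, have positive densities. Hence $C=f_y(r)$ and $W=\varphi(k)$ almost surely, with $f_\pm$ nonincreasing and $\varphi$ nondecreasing.

The variables $C$, $Cs$ and $uW$ are uniformly integrable along the sequence. Indeed, $C$ and $W$ are bounded in $L^2$, while the laws of $s$ and $u$ converge in $W_2$. So the equalities in (3) pass to the limit. The two inequalities follow from Fatou's lemma.

The same argument, applied to a sequence of solutions of (3) with $\beta=\rho=0$, shows that $\mathcal V$ is closed. It is bounded because $|v|\le1$. ∎

### B. Proofs of Theorems 2 and 3

**Lemma 2.** *Every solution of (3) satisfies $b\cdot v\le|\Delta\cdot v|/\nu$.*

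*Proof.* Since $EC=0$, we may put
$$\kappa=\pi_+E[C\mid y=1]=-\pi_-E[C\mid y=-1].$$
Given $(y,\xi)$, the variable $C$ is a nonincreasing function of $s\cdot v$. Chebyshev's association inequality gives
$$E[C\,s\cdot v\mid y,\xi]\le E[C\mid y,\xi]\;E[s\cdot v\mid y].$$
Averaging yields $b\cdot v\le\alpha\kappa\,\Delta\cdot v$. By Jensen's inequality within each class,
$$1\ge\alpha E[\sigma_y^2C^2]\ge\alpha^2\kappa^2\nu^2.$$
The two bounds prove the lemma. ∎

**Lemma 3.** *If $\sigma_+=\sigma_-$ and $\tau>1$, then $R(\tau v)\le R(v)$. The inequality is strict if $R(v)<\min\pi_\pm$.*

*Proof.* Write $\sigma$ for the common noise level. Splitting the Gaussian noise into two independent parts gives
$$R(v,w_0)=E\,R\big(\tau v,\ \tau w_0+\sigma\sqrt{\tau^2-1}\,\xi\big).$$
This proves the weak inequality.

If $R(v)<\min\pi_\pm$, the infimum defining $R(v)$ is attained at a finite $w_0$. Equality $R(\tau v)=R(v)$ would then force the continuous function $R(\tau v,\cdot)$ to equal $R(v)$ everywhere. This contradicts its limits $\pi_\pm$ at infinity. ∎

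**Proof of Theorem 2.** (a) By the rotation argument in Section 3 and by Theorem 1, it suffices to show that $\mathcal V\subset\mathcal B$ when $u\sim N(0,I_K)$.

For $k=u\cdot b+\zeta$ we have $E[u\mid k]=bk/(1+|b|^2)$. Hence
$$v=\beta b,\qquad\beta=\frac{E[Wk]}{1+|b|^2}\ge0 .$$
Cauchy–Schwarz gives $\beta^2(1+|b|^2)\le1$, that is, $\beta^2\le1-|v|^2$. By Lemma 2,
$$|v|^2=\beta\,b\cdot v\le\frac{|\Delta\cdot v|}{\nu}\sqrt{1-|v|^2}.$$
This is the condition defining $\mathcal B$.

(b) The mean difference is $U(\Delta+o_P(1))$ plus isotropic Gaussian noise. The norm of that noise tends to $\nu$, and its projection on the signal subspace tends to zero.

(c) Let $P_e=I_K-ee^T$ and $\Pi=UP_eU^T$. Take $s=E[s\mid y]+AP_eZ$, with $Z$ standard Gaussian and $A\geq1$.

Let $\hat\Sigma$ be the pooled within-class sample covariance, with divisor $n$. Put $\lambda=A^{3/2}$ and
$$w=(\hat\Sigma+\lambda I)^{-1}(\bar x_+-\bar x_-).$$
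The weights $c_i=y_i/n_{y_i}-(z_i-\bar z_{y_i})/n$, where $\bar z_\pm$ are the class averages of $z$, satisfy $X^Tc=\lambda w$. They sum to zero and satisfy (2), so $w\in\mathcal C_2$.

With probability tending to one, $\hat\Sigma=A^2\Pi+O(A)$ in operator norm. Therefore
$$\lambda(\hat\Sigma+\lambda I)^{-1}=I-\Pi+O(A^{-1/2}).$$
Apply this matrix to the decomposition in (b), and take $A$ large. ∎

**Proof of Theorem 3.** Let $(v,b)$ solve (3) with $v\ne0$. Since $Eu=0$, we have $b\ne0$, and
$$bv=\operatorname{Cov}\big(bu,\varphi(bu+\zeta)\big)\ge0.$$
Thus $bv=|b||v|$, and Lemma 2 gives $|b|\le\delta$.

The variable $bu+\zeta$ can therefore be generated from an observation with the law of $\delta u+\zeta$, by rescaling and adding independent noise. By Cauchy–Schwarz and conditional Jensen,
$$|v|\le\big(E\,(E[u\mid bu+\zeta])^2\big)^{1/2}\le v_*.$$
Theorem 1 now gives the upper bound.

If $\Delta=0$, then $v_*=0$ and nothing remains to prove about the overlap. Otherwise take $c_i$ proportional to $\operatorname{sign}(\Delta)\,y_i/n_{y_i}$, with $|Dc|=1$. Then $m_j=u_j(\delta+o_P(1))+\zeta_j$, with i.i.d. standard normal $\zeta_j$.

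The function $\psi$ is continuous and nondecreasing, since its derivative is $\delta$ times a posterior variance. Let $\psi_T$ be $\psi$ clipped to $[-T,T]$. The vector $w_j=\psi_T(m_j)$ forms a monotone pair with $c$. By the law of large numbers, its overlap tends to
$$\frac{E[u\,\psi_T(\delta u+\zeta)]}{(E\,\psi_T(\delta u+\zeta)^2)^{1/2}},$$
and this tends to $v_*$ as $T\to\infty$.

The pair $(-w,-c)$ is also monotone, so $-v_*$ is approached as well. Lemma 3 and the continuity of $R$ give the statement about errors. ∎

### C. Proof of Theorem 4

**Step 1: the recursion.** If $N\preceq N'$, then $Y_{N'}$ is the sum of $Y_N$ and an observation $Y_{N'-N}$ with independent noise. This sum is sufficient for the pair. Conditional Jensen therefore gives $F(N)\preceq F(N')$.

Moreover,
$$\ell^TF(N)\ell=\sup_h\ \alpha E\big[2h\,\ell\cdot(s-s_0)-\sigma_y^2h^2\big],$$
where $h=h(y,Y_N)$ ranges over bounded Lipschitz functions. So $\ell^TF(N)\ell$ is lower semicontinuous in $N$. Together with monotonicity, this makes $F$ continuous along increasing sequences. The same holds for $H$, and both maps are bounded.

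It follows that the limits in (4) exist and satisfy $Q_*=F(N_*)$ and $N_*=H(Q_*)$. By induction on $t$, it also follows that
$$N_t(\alpha')\uparrow N_t(\alpha)\quad\text{as }\alpha'\uparrow\alpha,\tag{A2}$$
where the argument indicates the sample ratio used in (4).

From now on, $Y,M,\hat s,\hat u$ refer to $N_*$ and $Q_*$. The posterior laws of $s$ and $u$ are their priors, given $y$ in the first case, reweighted respectively by
$$\exp\{(s\cdot Y-s^TN_*s/2)/\sigma_y^2\},\qquad\exp\{u\cdot M-u^TQ_*u/2\}.$$
They are equivalent to the priors. For $\ell$ in the range of $N_*$ or of $Q_*$, respectively,
$$\frac d{dt}\,\ell\cdot\hat s(y,Y+t\ell)=\frac{\operatorname{Var}(\ell\cdot s\mid y,Y)}{\sigma_y^2},\qquad\frac d{dt}\,\ell\cdot\hat u(M+t\ell)=\operatorname{Var}(\ell\cdot u\mid M)\tag{A3}$$
at $t=0$.

The matrices $N_*$ and $Q_*$ have the same range. Indeed, if $N_*\ell=0$, then $\ell\cdot\hat u=0$, and so $Q_*\ell=E[M\,u\cdot\ell]=0$. Conversely, suppose that $Q_*\ell=0$ with $\ell$ in the range of $N_*$. Then $\ell\cdot\hat s$ is constant, and (A3) shows that $\ell\cdot s$ is constant. Since $\operatorname{Cov}(s)$ is nonsingular, $\ell=0$.

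**Step 2: the ellipsoids are invariant.** Let $v'=N_*\ell$ with $\ell^TN_*\ell\le1$. Jointly with $(y,s)$, the score $s\cdot v'+\sigma_y\xi$ can be realized as
$$\ell\cdot Y+\sigma_y(1-\ell^TN_*\ell)^{1/2}\xi',$$
where $\xi'$ is independent standard normal noise. Let $C'$ be any function of $y$ and this score, with $EC'=0$ and $\alpha E[\sigma_y^2C'^2]\le1$. Then
$$\alpha E[C's]=\alpha E[C'(\hat s-s_0)]\in\mathcal E(Q_*)\tag{A4}$$
by Cauchy–Schwarz.

Likewise, if $b'=Q_*\ell$ with $\ell^TQ_*\ell\le1$, then $u\cdot b'+\zeta$ can be realized as $\ell\cdot M+(1-\ell^TQ_*\ell)^{1/2}\zeta'$. Any function $W'$ of it with $EW'^2\le1$ satisfies
$$E[uW']=E[\hat uW']\in\mathcal E(N_*).\tag{A5}$$

**Step 3: proof of (a).** Fix the given solution $(v,b,C,W)$. For any $v'$, let $C(v')$ be the nonincreasing function of $r'=s\cdot v'+\sigma_y\xi$, in each class, that has the same conditional law given $y$ as $C$. For any $b'$, let $W(b')$ be the nondecreasing function of $k'=u\cdot b'+\zeta$ that has the law of $W$. In particular, $C(v)=C$ and $W(b)=W$.

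Each of these variables is a fixed quantile function evaluated at a uniform variable that depends continuously on the parameter. They are therefore continuous almost surely, and also in $L^2$ because their norms are constant. Hence the maps
$$B(v')=\alpha E[C(v')s],\qquad V(b')=E[uW(b')]$$
are continuous.

By (A4) and (A5), $V\circ B$ maps $\mathcal E(N_*)$ into itself. Brouwer's theorem gives $v'\in\mathcal E(N_*)$ and $b'=B(v')\in\mathcal E(Q_*)$ with $V(b')=v'$. Write $C'=C(v')$ and $W'=W(b')$, and let $r,k$ be the scores at $v,b$.

The rearrangement inequality gives $E[(C-C')r]\le0$ and $E[(C'-C)r']\le0$. Adding them yields
$$(b-b')\cdot(v-v')\le0 .$$
It also gives $E[(W-W')k]\ge0$ and $E[(W'-W)k']\ge0$. The sum of these two terms is $(b-b')\cdot(v-v')$, so both vanish.

Since $k$ has no atoms, $W$ is the only variable with its law that maximizes the correlation with $k$. Thus $W'=W$, so $v'=v$ and then $b'=b$. This proves that $v\in\mathcal E(N_*)$ and $b\in\mathcal E(Q_*)$.

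**Step 4: boundary solutions are exceptional.** Write $v=N_*\ell_v$ and $b=Q_*\ell_b$, with $\ell_v,\ell_b$ in the common range. Suppose that $\ell_v^TN_*\ell_v=1$. Use the realizations of Step 2.

We have $1=\ell_v\cdot v=E[W\,\ell_v\cdot\hat u]$. Equality in Cauchy–Schwarz gives $W=\ell_v\cdot\hat u$ almost surely. This variable has mean zero and variance one.

If $\ell_b^TQ_*\ell_b<1$, then $k$ has a nondegenerate Gaussian law given $M$. The identity $\varphi(k)=\ell_v\cdot\hat u(M)$ would force $\varphi$ to be constant, which is impossible. So $\ell_b^TQ_*\ell_b=1$, and
$$\varphi(\ell_b\cdot M)=\ell_v\cdot\hat u(M)$$
for almost every $M$ in the common range. Along lines in the direction $\ell_v$, the right side is strictly increasing by (A3). Since $\varphi$ is nondecreasing, it follows that $\ell_b\cdot\ell_v>0$.

Next, $1=\ell_b\cdot b=\alpha E[C\,\ell_b\cdot(\hat s-s_0)]$. Equality in Cauchy–Schwarz now gives
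$$\sigma_y^2f_y(\ell_v\cdot Y)=\ell_b\cdot\big(\hat s(y,Y)-s_0\big)$$
for almost every $Y$ in the common range. Along lines in the direction $\ell_b$, the left side is nonincreasing, because $\ell_b\cdot\ell_v>0$. The right side is nondecreasing by (A3).

Hence $\operatorname{Var}(\ell_b\cdot s\mid y,Y)=0$. Posterior and prior are equivalent, so $\ell_b\cdot s$ is constant in each class. The last display then makes $C$ constant in each class. The solution is exceptional.

Consequently, a solution that is not exceptional has $\ell_v^TN_*\ell_v<1$. By (A2), we can choose $t$ large and a rational $\alpha'<\alpha$ so that $N_t(\alpha')\preceq N_*$ is arbitrarily close to $N_*$. For any $\epsilon>0$ we can thus arrange $N_t(\alpha')\succeq(1-\epsilon)N_*$. For suitable choices and some $\tau>1$,
$$\tau v\in\mathcal E\big(N_t(\alpha')\big).\tag{A6}$$

**Step 5: the algorithm.** Keep only the first $\lfloor\alpha'p\rfloor$ observations. Let $f_t(y,\cdot)$ and $\varphi_t$ be smooth maps from $\mathbb R^K$ to $\mathbb R^K$ that are bounded and have bounded derivatives. Apply them to arrays row by row. Starting from $Y^0=0$ and $W^0=0$, iterate
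$$\begin{aligned}C^t&=f_t(y,Y^t),& M^{t+1}&=X^TC^t/\sqrt p-W^t\Psi_t^T,\\ W^{t+1}&=\varphi_{t+1}(M^{t+1}),& Y^{t+1}&=XW^{t+1}/\sqrt p-D^2C^t\,\Xi_{t+1}^T.\end{aligned}\tag{A7}$$

We use the state evolution theorem for matrix valued message passing (Javanmard and Montanari, 2013; Gerbelot and Berthier, 2023). For (A7) it takes the following form. Choose $\Psi_t=\alpha'E[\sigma_y^2\nabla f_t]$ and $\Xi_t=E[\nabla\varphi_t]$, with expectations under the limiting laws. For each fixed $t$, the empirical laws of the rows, jointly with $(y_i,s_i)$ or $u_j$, converge in probability in $W_2$ to the laws given by
$$\begin{aligned}Y^t&=E[W^tu^T]\,s+\sigma_y\,N\big(0,E[W^tW^{tT}]\big),\\ M^{t+1}&=\alpha'E[C^ts^T]\,u+N\big(0,\alpha'E[\sigma_y^2C^tC^{tT}]\big).\end{aligned}$$
The Gaussian terms are independent of $(y,s)$ and $u$.

To reduce (A7) to the cited theorem, substitute $X=SU^T+DG$. Replace the $K\times K$ matrices $S^TC^t/p$ and $U^TW^t/\sqrt p$ by their limits. What remains is the standard iteration for $G/\sqrt p$, with $(y_i,s_i)$ and $u_j$ as side information. By induction, the replacement changes the iterates by $o_P(\sqrt p)$ in Frobenius norm, since the maps are Lipschitz and $\|G\|=O_P(\sqrt p)$.

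Formally, the choices $f_t=\sigma_y^{-2}(\hat s_{N_t}-s_0)$ and $\varphi_t=\hat u_{Q_t}$ make both moment matrices in the second line equal to $Q_{t+1}$. They make both matrices in the first line equal to $N_t$. Here (4) is run at ratio $\alpha'$.

These maps need not be bounded, so we approximate them in $L^2$ by trigonometric polynomials with rational coefficients and frequencies. For a fixed bounded smooth map, the output moments depend continuously on the input moments. Choose the last map first, and then the earlier maps accurately enough. By induction, $E[W^tu^T]$ and $E[W^tW^{tT}]$ can be made arbitrarily close to $N_t(\alpha')$.

By (A6), we can write $\tau v=N_t(\alpha')\ell$ with $\ell^TN_t(\alpha')\ell\le1$. Return
$$\hat w=W^t\ell+\big(1-\ell^TN_t(\alpha')\ell\big)^{1/2}g',$$
where $g'\sim N(0,I_p)$ is independent of the data. Its limiting overlap is arbitrarily close to $\tau v$. A fixed number of iterations costs $O(p^2)$ operations. ∎

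### D. Proofs of the corollaries

**Proof of Corollary 1.** Let $v$ minimize $R$ on $\mathcal V$. By Theorem 1, every convex classifier has error at least $R(v)-o_P(1)$, uniformly. No solution is exceptional under the hypotheses. Theorem 4 and Lemma 3 therefore give a rule of the form (A7), with a suitable intercept, whose limiting error is strictly below $R(v)$.

Since $\|X\|=O_P(\sqrt p)$, the output depends continuously on the finitely many constants in this rule, uniformly for large $p$. We may therefore take all of them rational. The rule then belongs to a countable family that does not depend on the model: list all choices of $K$, $t$, $\alpha'$, trigonometric polynomials and rational constants.

Hold out the last $\lceil\sqrt n\rceil$ observations. Run the first $p$ rules in the list on the remaining data, allowing each at most $p^3$ operations. Discard rules that require more data or time. Return the rule with the smallest held-out error.

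By Hoeffding's inequality and a union bound, all held-out errors are within $o_P(1)$ of the true errors. The good rule is among the candidates for all large $p$, which proves the claim. ∎

**Proof of Corollary 2.** Take $\pi_\pm=1/2$, $\sigma_\pm=1$ and $s=y\mu+A\omega$. Here $\omega$ is independent of $y$, equals each of $\pm1$ with probability $\varepsilon/4$, and is zero otherwise. Choose $\mu>0$ with $\Phi(-\mu/2)\le\varepsilon/2$.

We have $\delta=\mu\sqrt\alpha$, whatever the value of $A$. Also $v_*\to0$ as $\delta\to0$: this is immediate for bounded $u$, and follows in general by truncation in $L^2$. Choose $\alpha$ so small that $\Phi(-v_*\mu)\ge(1-\varepsilon)/2$.

Conditioning on $\omega=0$ shows that every $|v|\le v_*$ satisfies
$$R(v)\ge(1-\varepsilon/2)\,\Phi(-|v|\mu)>1/2-\varepsilon .$$
Theorem 3 gives the first assertion.

With $\mu$ and $\alpha$ fixed, let $A$ be large. With probability tending to one,
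$$X^TX/n=(\mu^2+\varepsilon A^2/2)\,UU^T+O(A)$$
in operator norm. The leading unit eigenvector is therefore within $O(1/A)$ of $\pm U$.

The vector $\bar x_+-\bar x_-$ has bounded norm, and its inner product with $U$ tends to $2\mu$. Choose the sign of the eigenvector so that its inner product with $\bar x_+-\bar x_-$ is positive. For large $A$ this gives $v\ge1/2$. With intercept zero, the error is at most $\varepsilon/2+\Phi(-\mu/2)\le\varepsilon$. ∎
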